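# The Exact Threshold of Mooij's Strength for Convergence of the Sum-Product Algorithm on Regular Factor Graphs

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Mooij's sufficient condition for convergence of the sum-product algorithm measures each factor by a strength between 0 and 1. We ask for the best condition that can be stated in terms of this strength. Consider positive factors, finite alphabets, parallel updates, and any factor graph whose variable nodes have degree $c\ge2$ and whose factor nodes have degree $d\ge2$. We prove that the algorithm converges to a unique fixed point for all factors of strength at most $t$ if and only if $(c-1)\Lambda_{d-1}(t)\le1$, where $\Lambda_{d-1}(t)$ is the maximum of an explicit function of two real variables. For even $d$, the condition becomes $(c-1)\,t\,E[M\mid M>0]\le1$, where $M$ is a sum of $d-1$ independent signs of mean $t$. On irregular graphs we obtain a sufficient condition.

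**key words:** sum-product algorithm, factor graph, Mooij's sufficient condition, sharp threshold, sum-product decoding

## 1. Introduction

On a factor graph with cycles, the sum-product algorithm may oscillate or have several fixed points. Mooij and Kappen [9] excluded both under the condition $\rho(A)<1$, where $A$ is a matrix made of the strengths $N(\psi^\mu,i,j)$ of the factors. A closely related result for pairwise factors is in [8]. Conditions for uniqueness of the fixed point that use other data are in [7], [11].

Shibuya [10] studied the extreme case $N(\psi^\mu,i,j)=1$, which includes parity checks, and showed that Mooij's condition then holds only on trees. There are two possible reasons for such a limitation. The strengths may say too little about the factors, or the matrix $A$ may use them wastefully. This leads to our question: *exactly how much convergence do the strengths guarantee?*

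We answer it for every regular factor graph. For pairwise factors, the ferromagnetic Ising model is known to attain Mooij's bound. For factors with three or more variables, we show that $A$ overestimates the worst-case expansion of the update at every strength $0<t<1$, and becomes exact in Shibuya's limit $t\to1$. We identify the worst factors over all finite alphabets and obtain a necessary and sufficient condition, including the boundary case. On $(3,6)$-regular graphs, for example, Mooij's condition requires $t<0.1$, whereas the exact threshold is $0.2214\ldots$.

The closest work for large factors is due to Barvinok [1]; see also [2]. He proved that a partition function with Lipschitz interactions has no complex zeros when the Lipschitz constant is at most $1/(3c\sqrt{d-1})$, and that this is optimal up to a constant factor. Our threshold has the same order. Our contribution is its exact value for the sum-product algorithm at each $c$ and $d$. Linearizing in the strength does not give this value, even as $d\to\infty$. A related extremal problem for product distributions is solved in [4], but the distributions we must handle are not products.

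Section 2 fixes the notation. Section 3 proves an extremal inequality for a single factor. Section 4 derives the threshold, evaluates it, and applies it to decoding. Section 5 concludes.

## 2. Mooij's Sufficient Condition

### 2.1 Sum-Product Algorithm

Let $x_i$ range over a finite set $X_i$ with $|X_i|\ge2$, and consider a distribution proportional to

$$\prod_i\phi_i(x_i)\prod_\mu\psi^\mu(x_\mu),\qquad x_\mu=(x_i)_{i\in I_\mu},\quad |I_\mu|\ge2. \tag{1}$$

All factors are positive. The single-variable factors $\phi_i$ are not counted as nodes, and $N_i:=\{\mu\mid i\in I_\mu\}$. The factor graph is *$(c,d)$-regular* if $|N_i|=c$ and $|I_\mu|=d$ for all $i$ and $\mu$. Messages are updated in parallel by

$$\tilde m_{\mu\to i}(x_i)\propto\sum_{x_{I_\mu\setminus\{i\}}}\psi^\mu(x_\mu)\prod_{j\in I_\mu\setminus\{i\}}\phi_j(x_j)\prod_{\nu\in N_j\setminus\{\mu\}}m_{\nu\to j}(x_j). \tag{2}$$

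The algorithm *converges globally* if Eq. (2) has a unique normalized fixed point and all positive initial messages converge to it.

### 2.2 Strength of a Factor

Write $\psi(\alpha,u)$ for the value of $\psi$ when $x_i=\alpha$ and the other variables equal $u$. Define

$$N(\psi,i,j):=\max_{\alpha\ne\alpha'}\ \max_{u,u':\,u_j\ne u'_j}\tanh\left(\frac14\log\frac{\psi(\alpha,u)\psi(\alpha',u')}{\psi(\alpha',u)\psi(\alpha,u')}\right).$$

Let $A_{\mu\to i,\nu\to j}:=N(\psi^\mu,i,j)$ if $j\in I_\mu\setminus\{i\}$ and $\nu\in N_j\setminus\{\mu\}$, and let the other entries of $A$ be zero.

**Theorem 1:** [9, Theorem 4] If the spectral radius $\rho(A)$ is less than 1, the algorithm converges globally.

We call $N(\psi):=\max_{i\ne j}N(\psi,i,j)$ the *strength* of $\psi$. For $0<t<1$, put $\theta:=(1+t)/(1-t)$ and $g:=\log\theta$. Then $N(\psi)\le t$ means that

$$\psi(\alpha,u)\psi(\alpha',u')\le\theta^2\,\psi(\alpha',u)\psi(\alpha,u') \tag{3}$$

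for every coordinate $i$ and all $\alpha,\alpha',u,u'$.

**Lemma 1:** Property (3) is preserved by restricting an alphabet, by multiplying by a positive function of one variable, and by passing one variable through a channel with positive transition probabilities. In particular, it is preserved by marginalization.

(proof) The first two claims are clear. Suppose that $x_j$ passes through a channel $W$. Multiply Eq. (3) by $W(y|\alpha)W(y'|\alpha')$ if $i=j$, and by $W(y|u_j)W(y'|u_j')$ otherwise. Then sum over the two inputs. Marginalization is the case of a channel with one output. ∎

## 3. Largest Influence within a Factor of Given Strength

### 3.1 Preliminary Observation

Fix $k\ge1$. For real $s\in[1,k]$, consider the factor

$$\psi_s(x_0,\dots,x_k):=\theta^{|x_0+\dots+x_k-s|},\qquad x_j\in\{0,1\}. \tag{4}$$

It satisfies Eq. (3). Taking $u$ all ones and $u'$ all zeros shows that $N(\psi_s,i,j)=t$ for all $i\neq j$. If the $k$ incoming messages have log-ratio $h$, the outgoing message has log-ratio

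$$G_s(h):=\log\frac{\sum_\ell\binom k\ell e^{h\ell}\theta^{|\ell+1-s|}}{\sum_\ell\binom k\ell e^{h\ell}\theta^{|\ell-s|}}.$$

Normalize the terms of the numerator and of the denominator to distributions $p$ and $q$ on $\{0,\dots,k\}$. We call $(p,q)$ a *V-pair*. Denoting means by bars, we have $G_s'(h)=\bar p-\bar q$. Define $\Lambda_0:=0$ and

$$\Lambda_k(t):=\max_{1\le s\le k,\ h\in\mathbb R}G_s'(h). \tag{5}$$

Throughout, $a$ and $b$ denote the probabilities with log-odds $h-g$ and $h+g$. Comparing likelihood ratios with binomial distributions gives $ka\le\bar q<\bar p\le kb$. Moreover $b-a\le t$, and $b-a\to0$ as $|h|\to\infty$. Hence the maximum exists.

The equality $\bar p=kb$ requires $s=1$, and $\bar q=ka$ requires $s=k$. Together with the choice $h=0$, $s=(k+1)/2$, this gives

$$\Lambda_1(t)=t,\qquad \Lambda_k(t)<kt\ \ (k\ge2),\qquad \lim_{t\to1}\Lambda_k(t)=k. \tag{6}$$

To show that the factors (4) are extremal, we need two comparisons of variances. The first is classical (cf. [12]). Log-concave sequences are understood to have no internal zeros.

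**Lemma 2:** Let $X,Y$ be nonnegative integer random variables with equal means and finite variances. Suppose that the support of $Y$ is an interval containing that of $X$, on which $P(X=x)/P(Y=x)$ is log-concave. Then $\operatorname{Var}X\le\operatorname{Var}Y$. In particular, a log-concave $X$ satisfies $\operatorname{Var}X\le EX(1+EX)$.

(proof) The ratio is at least 1 exactly on an interval $[x_1,x_2]$. Thus

$$\operatorname{Var}X-\operatorname{Var}Y=\sum_x(x-x_1)(x-x_2)\big(P(X=x)-P(Y=x)\big)\le0.$$

For the last claim, take $Y$ geometric. ∎

**Lemma 3:** Let $0\le K_1<K_2$ be integers with $K_1+K_2<k$. Let $Z_i$ be binomial with $k$ trials and any success probability in $(0,1)$, conditioned to be at most $K_i$. If $0\le EZ_2-EZ_1<K_2-K_1$, then $\operatorname{Var}Z_1\le\operatorname{Var}Z_2$.

(proof) We may assume $K_1\ge1$. For $1\le K<k$, let $Z$ be $\mathrm{Bin}(k,\alpha)$ conditioned on $Z\le K$. Its mean $m\in(0,K)$ increases with $\alpha$. Write $V=V_K(m)$ for its variance, and put $e:=K-m$ and $f:=k\alpha-m>0$.

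Multiply $(1-\alpha)(x+1)P(Z=x+1)=\alpha(k-x)P(Z=x)$ by $K-x$ and sum over $x<K$. The result is

$$V=(1-\alpha)m-fe. \tag{7}$$

Differentiation in the log-odds of $\alpha$ gives $m'=V$ and $V'=(1-\alpha+e+f)V-\alpha(1-\alpha)(ke+m)$. Using Eq. (7) again, we get

$$\frac{dV}{dm}=1-2\alpha-f\left(\frac{e(e+1)}V-1\right). \tag{8}$$

The bracket is nonnegative by Lemma 2 applied to $K-Z$.

Let $\eta:=EZ_2-EZ_1$ and $F(m):=V_{K_2}(m+\eta)-V_{K_1}(m)$. This function is positive near $m=K_1$. If the lemma fails, $F$ therefore has a zero $m_1$ with $F'(m_1)\ge0$. Put $m_2:=m_1+\eta$, and from now on let $Z_i,\alpha_i,e_i,f_i$ correspond to $(K_i,m_i)$. The two variances have a common value $V$, and $e_1<e_2$.

Suppose that $\alpha_2\ge1/2$. Then Eq. (8) gives $V>V_{K_2}(K_2-e_1)$. The successive quotients of the sequence $\binom k{K_1-x}\big/\binom k{K_2-x}$ are

$$\frac{n_x}{n_x+(k+1)(K_2-K_1)},\qquad n_x:=(K_1-x)(k+1-K_2+x),$$

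and they decrease in $x\geq0$. Apply Lemma 2 to the two variables $K_i-Z$ of mean $e_1$. It gives $V_{K_2}(K_2-e_1)\ge V_{K_1}(K_1-e_1)=V$, a contradiction.

Suppose that $\alpha_2<1/2$. With $V$ fixed, Eqs. (7) and (8) read $dV/dm=1-2m/k-f(m,e)H(e)$, where

$$f(m,e)=\frac{m(k-m)-kV}{ke+m},\qquad H(e)=\frac{e(e+1)}V-1+\frac2k.$$

For $e\ge e_1$, both $H(e)/e$ and $ef(m_1,e)$ are positive and increasing. Hence $f(m_1,e_2)H(e_2)>f_1H(e_1)$. Also

$$(ke_2+m_1)\big(f_2-f(m_1,e_2)\big)=(m_2-m_1)(k-m_1-k\alpha_2)\ge0,$$

since $m_1\le m_2<k\alpha_2<k/2$. Thus $f_2H(e_2)>f_1H(e_1)$, and $F'(m_1)<0$. This is again a contradiction. ∎

### 3.2 General Case

**Theorem 2:** Let $P(x_0,\dots,x_k)$ be a positive distribution on a product of finite sets, with $N(P)\le t$. For any functions $f_j$ with values in $[0,1]$ and any $\alpha,\alpha'$,

$$E\Big[\sum_{j=1}^kf_j(x_j)\,\Big|\,x_0=\alpha\Big]-E\Big[\sum_{j=1}^kf_j(x_j)\,\Big|\,x_0=\alpha'\Big]\le\Lambda_k(t). \tag{9}$$

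The bound is attained.

(proof) It is attained by $P\propto\psi_s(x)e^{h\sum_jx_j}$ and $f_j(x_j)=x_j$, with $(s,h)$ optimal in Eq. (5). We prove the inequality in five steps.

*Step 1: Reduction to one dimension.* We may assume $\alpha\ne\alpha'$ and, by continuity, $0<f_j<1$. Restrict $x_0$ to $\alpha,\alpha'$, renamed $1,0$. Replace each other $x_j$ by a bit that equals 1 with probability $f_j(x_j)$. By Lemma 1, we may thus assume that all variables are bits. The left side of Eq. (9) is then $\bar p-\bar q$, where $p$ and $q$ are the laws of $S:=x_1+\dots+x_k$ given $x_0=1$ and $x_0=0$.

By Eq. (3), the odds of $x_j$ given all other variables lie in some interval $[z_j/\theta,z_j\theta]$. Write $P=w_{x_0}(x_1,\dots,x_k)\prod_{j\ge1} z_j^{x_j}$. Then $w_{x_0}\theta^S$ is nondecreasing and $w_{x_0}\theta^{-S}$ is nonincreasing in $x_1,\dots,x_k$.

Efron's theorem [6] states, for independent bits, that the conditional mean of a nondecreasing function given $S=\ell$ is nondecreasing in $\ell$. Apply it to bits with odds $z_j$. It shows that the conditional mean of $w_{x_0}$ changes by a factor in $[1/\theta,\theta]$ from $\ell-1$ to $\ell$. By Newton's inequalities, $e_\ell(z)/\binom k\ell$ is log-concave, where $e_\ell$ is the elementary symmetric polynomial. Put

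$$\delta^p_\ell:=\log\frac{p_\ell/\binom k\ell}{p_{\ell-1}/\binom k{\ell-1}}\qquad(1\le\ell\le k),$$

define $\delta^q_\ell$ likewise, and let $\eta_\ell:=\delta_\ell^p-\delta^q_\ell$. We conclude that there are $h_1\ge\dots\ge h_k$ with

$$|\delta^p_\ell-h_\ell|\le g,\qquad|\delta^q_\ell-h_\ell|\le g,\qquad\Big|\sum_{\ell\in I}\eta_\ell\Big|\le2g\ \text{ for every interval }I. \tag{10}$$

The last constraint comes from Eq. (3) for $x_0$.

Add the constraints $|h_\ell|\le B$ with $B$ large, and maximize $\bar p-\bar q$ over the resulting compact convex set of triples $(\delta^p,\delta^q,h)$. The maximum is positive. It suffices to show that some maximizer is a V-pair.

*Step 2: First-order conditions.* At a maximizer, put

$$\gamma^p_\ell:=\frac{\partial\bar p}{\partial\delta^p_\ell}=\sum_{j\ge\ell}(j-\bar p)p_j>0,$$

and define $\gamma_\ell^q$ likewise. Let $\gamma_\ell:=\min(\gamma^p_\ell,\gamma^q_\ell)$ and $\Gamma_\ell:=\gamma^p_\ell-\gamma^q_\ell$. Since

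$$\gamma^p_\ell-\gamma^p_{\ell+1}=(\ell-\bar p)p_\ell \tag{11}$$

and similarly for $q$, we have $\gamma_\ell>\min(\gamma_{\ell'},\gamma_{\ell''})$ whenever $\ell'<\ell<\ell''$. So the superlevel sets of $\gamma$ are nested intervals. The smallest has at most two elements, and each next one adds at most one index at each end.

The maximizer also maximizes the linearization of the objective. With $\Gamma^\pm$ the positive and negative parts of $\Gamma$, this is

$$\sum_\ell\big(\gamma_\ell\eta_\ell+\Gamma_\ell^+\delta^p_\ell-\Gamma^-_\ell\delta^q_\ell\big)\le2g\max_\ell\gamma_\ell+\sum_\ell\big(\Gamma_\ell h_\ell+g|\Gamma_\ell|\big). \tag{12}$$

The inequality follows from Eq. (10) by integrating over superlevel sets. For every admissible $(h_\ell)$, equality is feasible: take $(\delta^p_\ell,\delta^q_\ell)=(h_\ell+g,h_\ell-g)$ at one maximum of $\gamma$, and $\delta^p_\ell=\delta^q_\ell=h_\ell+g\operatorname{sgn}\Gamma_\ell$ elsewhere. Hence equality holds at our maximizer, and

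$$\Gamma_\ell>0\Rightarrow\delta^p_\ell=h_\ell+g,\qquad\Gamma_\ell<0\Rightarrow\delta^q_\ell=h_\ell-g. \tag{13}$$

Moreover, $\eta$ sums to $2g$ on every nonempty superlevel set. By Eq. (10), $\eta$ is therefore nonnegative and is supported on maxima of $\gamma$. Write its support as $\{s\}$ or $\{s,s+1\}$.

Thus $p_\ell/q_\ell$ equals some $r_-<1$ for $\ell<s$, and equals $r_+=\theta^2r_->1$ for $\ell>s$. Consequently

$$\Gamma_\ell=\begin{cases}(1-r_-)\,q(S<\ell)\,\big(E_q[S\mid S<\ell]-\xi_-\big),&\ell\le s,\\(r_+-1)\,q(S\ge\ell)\,\big(E_q[S\mid S\ge\ell]-\xi_+\big),&\ell>s,\end{cases} \tag{14}$$

where $\xi_\pm:=(r_\pm\bar p-\bar q)/(r_\pm-1)$. If the support is $\{s\}$, the second formula also holds for $\ell=s$.

We claim that $\Gamma_\ell\ge0$ implies $\Gamma_{\ell+1}>0$. This follows from Eq. (14), except when $\ell=s$ and the support is $\{s,s+1\}$. In that case, $\Gamma_s\ge0\ge\Gamma_{s+1}$ would give $\gamma^p_s\ge\gamma^q_s=\gamma^p_{s+1}\le\gamma^q_{s+1}$. Then $\bar p\le s\le\bar q$ by Eq. (11), which is false.

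So $\Gamma$ is negative before some index and positive after it. By Eq. (12), the nonincreasing sequence $(h_\ell)$ maximizes $\sum\Gamma_\ell h_\ell$. It must be a constant $h$, since otherwise replacing every term by the value at that index would increase the sum.

Now $\bar p-\bar q\le k(b-a)$ forces $|h|<B$ when $B$ is large. We may therefore shift $h$ and all the $\delta$'s by a common constant. This gives $\sum_\ell\Gamma_\ell=0$, that is,

$$\operatorname{Var}_pS=\operatorname{Var}_qS. \tag{15}$$

*Step 3: The remaining configuration.* The reflection $(p_\ell,q_\ell)\mapsto(q_{k-\ell},p_{k-\ell})$ preserves the problem and replaces $\Gamma_\ell$ by $-\Gamma_{k+1-\ell}$.

Suppose that the support of $\eta$ is $\{s,s+1\}$. If $\Gamma_s<0<\Gamma_{s+1}$, then Eq. (13) describes the V-pair with parameter $s+\eta_{s+1}/(2g)$. Otherwise, after a reflection, $\Gamma_{s+1}\le0$. Then $\Gamma_s<0$ and $\gamma^p_s=\gamma^p_{s+1}$, so $\bar p=s$. Replace $(\delta^p_s,\delta^p_{s+1})$ by $(h+g,\delta^q_{s+1})$. This is feasible and changes only the relative weight of $p_s$, so it preserves $\bar p$. Hence we may assume that the support is $\{s\}$.

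Now $\delta^p_s=h+g$ and $\delta^q_s=h-g$. If $\Gamma_\ell<0$ for all $\ell<s$ and $\Gamma_\ell>0$ for all $\ell>s$, we again have a V-pair. Otherwise, after a reflection, $s<k$ and $\Gamma_{s+1}\le0$. We show that this is impossible.

Let $s'>s$ be the last index with $\Gamma_{s'}\le0$. By Eq. (13),

$$\delta^q_\ell=h-g\quad(\ell<s'),\qquad\delta^q_\ell=h+g\quad(\ell>s'). \tag{16}$$

Since $\gamma^p_s=\gamma_s\ge\gamma_{s+1}=\gamma^p_{s+1}$, Eq. (11) gives $\bar p\le s$. Put $m_-:=E_q[S\mid S<s]$. Then

$$\bar p-\bar q=\sum_\ell(p_\ell-q_\ell)(\ell-m_-)=(r_+-1)(\bar q-m_-),$$

so $\xi_+=\bar p+\bar q-m_-$. With Eq. (14) at $\ell=s'$, we have

$$\bar q<\bar p\le s,\qquad E_q[S\mid S\ge s']+m_-\le\bar p+\bar q. \tag{17}$$

*Step 4: The case $2s\le k$.* Put $u_x:=q_{s+x}/q_s$ and $v_x:=q_{s-x}/q_s$ for $x\ge0$. For such a sequence $w$, let

$$T(w):=\sum_{x\ge0}w_x,\qquad D(w):=\frac{\sum_{x\ge1}xw_x}{T(w)-1}.$$

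Equation (17) implies

$$D(u)-D(v)\le\bar q-s=\frac{(T(u)-1)D(u)-(T(v)-1)D(v)}{T(u)+T(v)-1}<0.$$

Hence $D(u)<D(v)$ and $D(u)/T(u)\le D(v)/T(v)$. In particular $k-s\ge s\ge2$, so $D(u)>1$. Choose $\lambda\in(0,1)$ such that $v^\lambda_x:=\lambda^xv_x$ satisfies $D(v^\lambda)=D(u)$.

For any value of $\lambda$, let $Y$ have law proportional to $v^\lambda$, and let $Z$ be $Y-1$ conditioned on $Y\ge1$. Since $v$ is strictly log-concave, $EZ<EY$. Lemma 2 then gives

$$\frac{d}{d\log\lambda}\log\frac{D(v^\lambda)}{T(v^\lambda)}=\frac{\operatorname{Var}Z}{1+EZ}-EY<0.$$

For our $\lambda$, it follows that $T(v^\lambda)<T(u)$. Thus $r:=(T(v^\lambda)-1)/(T(u)-1)<1$.

For $1\le x\le s$, the quotient of $v^\lambda_x/u_x$ by $v^\lambda_{x-1}/u_{x-1}$ is

$$\lambda\,\frac{(s+\frac12)^2-(x-\frac12)^2}{(k-s+\frac12)^2-(x-\frac12)^2}\,\exp\big(-(h-g)-\delta^q_{s+x}\big).$$

This is nonincreasing by Eq. (16) and $s\le k-s$. So $v^\lambda_x/u_x$ is log-concave, and it equals $1>r$ at $x=0$.

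On $x\ge1$, the sequence $v_x^\lambda-ru_x$ therefore changes sign at most once. Its sum and its first moment both vanish, so it is identically zero. Then $v^\lambda_x/u_x$ begins with $1,r,r$, which contradicts log-concavity.

*Step 5: The case $2s\ge k+1$.* Put $m_+:=E_q[S\mid S\ge s]$. We have

$$\bar p+\bar q=m_++m_-+\big(p(S\ge s)+q(S\ge s)-1\big)(m_+-m_-).$$

Since $m_+<E_q[S\mid S\ge s']$, Eq. (17) gives $p(S\ge s)+q(S\ge s)>1$. As $r_+=\theta^2r_-$, this is equivalent to $\theta\,q(S\ge s)>q(S<s)$. On the other hand, for $0\le x\le k-s$,

$$\frac{q_{s+x}}{q_{s-1-x}}\le\frac{\binom k{s+x}}{\binom k{s-1-x}}e^{(2x+1)h-g}\le\frac{e^{(2x+1)h}}\theta.$$

Hence $h>0$, that is, $1-b<a$.

Under $q$, let $Z_1$ be $k-S$ given $S\ge s'$, and let $Z_2$ be $S$ given $S<s$. By Eq. (16), these are binomial with probabilities $1-b$ and $a$, truncated at $K_1=k-s'$ and $K_2=s-1$. Here $K_1<K_2$ and $K_1+K_2<k$. Comparison of likelihood ratios and Eq. (17) give

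$$0\le EZ_2-EZ_1\le\bar p+\bar q-k<2s-k\le K_2-K_1.$$

So $\operatorname{Var}Z_1\le\operatorname{Var}Z_2$ by Lemma 3.

Put $\xi:=(\bar p+\bar q)/2<s$. Equation (17) gives $0<E_q[S\mid S\ge s']-\xi\le\xi-m_-$. Therefore

$$E_q[(S-\xi)^2\mid S\ge s]<E_q[(S-\xi)^2\mid S\ge s']\le E_q[(S-\xi)^2\mid S<s].$$

The laws $p$ and $q$ agree conditionally on $S\ge s$ and on $S<s$, and $p$ gives more mass to the first event. Thus

$$\operatorname{Var}_pS-\operatorname{Var}_qS=E_p(S-\xi)^2-E_q(S-\xi)^2<0,$$

contrary to Eq. (15). ∎

## 4. Application of Theorem 2

### 4.1 Necessary and Sufficient Condition

We begin with arbitrary factor graphs.

**Theorem 3:** Let $N(\psi^\mu)\le t_\mu$ with $0<t_\mu<1$. Given positive weights $w_{\mu\to i}$, let $r_{\mu\to i}(\tau)$ be the number of $j\in I_\mu\setminus\{i\}$ with $\sum_{\nu\in N_j\setminus\{\mu\}}w_{\nu\to j}>\tau$. The algorithm converges globally if, on every edge,

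$$\int_0^\infty\Lambda_{r_{\mu\to i}(\tau)}(t_\mu)\,d\tau\le w_{\mu\to i}. \tag{18}$$

(proof) As in [9], we regard log-messages $\lambda$ modulo additive constants. Use the norm $\|\lambda\|:=\max\operatorname{osc}(\lambda_{\mu\to i})/w_{\mu\to i}$, where $\operatorname{osc}$ is the maximum minus the minimum.

Along a line $\lambda+y\zeta$ with $\|\zeta\|=1$, let $F(y):=\log(\tilde m_{\mu\to i}(\alpha)/\tilde m_{\mu\to i}(\alpha'))$. Put $v_j:=\sum_{\nu\in N_j\setminus\{\mu\}}w_{\nu\to j}$. Up to a constant, $\sum_{\nu\in N_j\setminus\{\mu\}}\zeta_{\nu\to j}$ equals $v_jf_j$ for some $f_j$ with values in $[0,1]$. Then

$$F'(y)=\int_0^\infty\sum_{j:\,v_j>\tau}\big(E[f_j\mid x_i=\alpha]-E[f_j\mid x_i=\alpha']\big)\,d\tau.$$

The expectation is under a distribution proportional to $\psi^\mu$ times single-variable functions. Lemma 1, Theorem 2 and Eq. (18) give $F'\le w_{\mu\to i}$.

Since $\psi^\mu$ is positive, $F$ is bounded independently of the messages. It is also analytic on $\mathbb R$, so $F'$ cannot equal $w_{\mu\to i}$ on an interval. Hence the update strictly decreases every nonzero distance and maps the whole space into a compact ball. A strictly distance-decreasing self-map of a compact metric space has a unique fixed point, which attracts every orbit [5]. ∎

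Let $A'$ be Mooij's matrix with $t_\mu$ in place of $N(\psi^\mu,i,j)$. If $\rho(A')<1$, then $w=(I-A')^{-1}\mathbf 1$ satisfies Eq. (18), because $\Lambda_r(t)\le rt$. On regular graphs, Theorem 3 has a converse.

**Corollary 1:** Fix any $(c,d)$-regular factor graph with $c,d\ge2$, any alphabets, and $0<t<1$. The algorithm converges globally for all positive $\phi_i$ and all positive $\psi^\mu$ of strength at most $t$ if and only if

$$(c-1)\Lambda_{d-1}(t)\le1. \tag{19}$$

If Eq. (19) fails, there are factors with $N(\psi^\mu,i,j)=t$ for all $\mu,i,j$ that give at least three fixed points.

(proof) Sufficiency is Theorem 3 with $w\equiv1$.

For the converse, first let the variables be binary, and let $(s,h)$ attain Eq. (5) with $k=d-1$. Take $\psi^\mu=\psi_s$ and $\log(\phi_i(1)/\phi_i(0))=h_0:=h-(c-1)G_s(h)$. Messages with a common log-ratio $y$ are updated by $y\mapsto G_s(h_0+(c-1)y)$. This bounded map fixes $G_s(h)$, where its slope exceeds 1. So it has another fixed point on each side.

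For larger alphabets, let $\psi^\mu$ depend on each $x_i$ through a surjection onto $\{0,1\}$. Choose $\phi_i$ so that the total weights of the two fibers have log-ratio $h_0$. ∎

For these examples, $A$ is $t$ times the zero-one matrix of [10], and $\rho(A)=(c-1)(d-1)t$. Thus no criterion that sees only this matrix can improve on Eq. (19). By Eq. (6), the left side of Eq. (19) is smaller than $\rho(A)$ for $d\ge3$, and the difference vanishes as $t\to1$.

### 4.2 Value of $\Lambda_k(t)$ for Odd $k$

Let $k=2n-1$. Let $M$ be a sum of $k$ independent $\pm1$ variables of mean $t$, and define

$$L_k(t):=t\,E[M\mid M>0].$$

**Theorem 4:** For odd $k$, we have $\Lambda_k(t)\ge G_n'(0)=L_k(t)$. If $L_k(t)\le1$, then $\Lambda_k(t)=L_k(t)$.

(proof) Put $z:=e^h$. For integer $s$, define $K:=s\binom ksz^s$ and

$$U:=\sum_{\ell\ge s}\binom k\ell z^\ell\theta^{\ell-s},\qquad V:=\sum_{\ell<s}\binom k\ell z^\ell\theta^{s-1-\ell}.$$

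Then $G_s=\log\frac{\theta U+V}{U+\theta V}$. De Moivre's summation formula (see [3]) and the beta integral for binomial tails give

$$U'=kbU+(1-b)K,\qquad V'=kaV-(a/z)K,$$

$$U=(1-b)KR^+,\qquad V=(a/z)KR^-,$$

where primes are derivatives in $h$ and

$$R^+=\int_0^\infty\frac{e^{-sx}\,dx}{(1-b+be^{-x})^{2n}},\qquad R^-=\int_0^\infty\frac{e^{sx}\,dx}{(1-a+ae^{x})^{2n}}.$$

For real $s$, the function $\ell\mapsto\theta^{|\ell-s|}$ on the integers is a nonnegative combination of those for $\lfloor s\rfloor$ and $\lceil s\rceil$. Take the same combination of $U,V,K$. The identities persist, with $R^+$ and $R^-$ replaced by averages having common weights.

Put $\varepsilon:=(b-a)/t\in(0,1]$, $\sigma:=t^2/(1-t^2)$, $e^{2y}:=U/V$ and $e^{2\chi}:=(1-b)z/a$. Explicitly,

$$\varepsilon=\frac{z(1+\theta)^2}{(1+z\theta)(\theta+z)},\qquad e^{2\chi}=\frac{\theta+z}{1+z\theta},$$

so $\omega:=\sinh^2\chi=(1-\varepsilon)\sigma$. Differentiating $G_s$ gives

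$$G_s'(h)=\frac t{1+(1-t^2)\sinh^2y}\left(k\varepsilon t+\frac{2\cosh(y-\chi)}{\sqrt{R^+R^-}}\right). \tag{20}$$

With $w(x):=\cosh(x/2)-t\sinh(x/2)$, we have $(1-b+be^{-x})(1-a+ae^x)=1-\varepsilon+\varepsilon w^2$. The Cauchy–Schwarz inequality now eliminates $s$:

$$\sqrt{R^+R^-}\ge R(\varepsilon):=\int_0^\infty(1-\varepsilon+\varepsilon w^2)^{-n}dx.$$

Put $\kappa:=2/R(1)$. At $(s,h)=(n,0)$, we have $y=\chi=0$, $\varepsilon=1$ and $R^\pm=R(1)$. There the bracket in Eq. (20) equals $U'/U-V'/V=E[M\mid M>0]$. Hence

$$G_n'(0)=L_k(t)=t(kt+\kappa),\qquad\kappa\le k(1-t).$$

Assume now that $L_k(t)\le1$. The case $k=1$ is in Eq. (6), so let $k\ge3$. Since $L_3(t)=3t/(2-t)$, and $L_k(t)\ge kt^2$ for $k\geq5$, we have $t\le1/2$. Therefore

$$\sigma\le1/3,\qquad3\sigma\kappa\le\frac{3kt^2}{1+t}\le kt. \tag{21}$$

Let $J_m:=\int_0^\infty w^{-2m}dx$. Integrating $(w'w^{-2n-1})'$ gives $(2n+1)(1-t^2)J_{n+1}=2nJ_n+2t$. As $t\kappa\le1-kt^2$, it follows that

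$$\frac{R'(1)}{R(1)}=n\left(\frac{J_{n+1}}{J_n}-1\right)\le\frac{2n\sigma}{2n+1}\le\sigma.$$

The function $R$ is log-convex, since its integrand is. Hence $2/R(\varepsilon)\le\kappa e^\omega$.

Also $\cosh(y-\chi)\le1+\omega+\sinh^2y$, and $e^x(1+x)\le e^{2x}\le1+3x$ on $[0,1/3]$. By Eq. (21),

$$k\varepsilon t+\kappa e^\omega(1+\omega)\le kt+\kappa,\qquad\frac{\kappa e^\omega}{1-t^2}\le\kappa e^\sigma(1+\sigma)\le kt+\kappa.$$

So the bracket in Eq. (20) is at most $(kt+\kappa)(1+(1-t^2)\sinh^2y)$, and $G_s'(h)\le L_k(t)$. ∎

Combining Theorem 4 with Corollary 1 gives the closed form.

**Corollary 2:** For even $d$ and $c\ge2$, Eq. (19) is equivalent to $(c-1)L_{d-1}(t)\le1$.

By Theorem 2, $\Lambda_k(t)$ is nondecreasing in $t$. It is also nondecreasing in $k$, as one sees by adjoining an independent variable. For $d\ge3$, let $t^*(c,d)$ be the largest $t$ satisfying Eq. (19). For example, $t^*(c,4)=2/(3c-2)$, and $t^*(c,6)$ is found from $L_5=5(\theta-1)(\theta+2)/(\theta^2+5\theta+10)$.

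| $(c,d)$ | Mooij's bound | $t^*(c,d)$ |
|---|---|---|
| $(2,4)$ | $1/3$ | $1/2$ |
| $(3,4)$ | $1/6$ | $2/7$ |
| $(2,6)$ | $1/5$ | $(3-\sqrt5)/2$ |
| $(3,6)$ | $1/10$ | $0.2214\ldots$ |

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The central limit theorem gives $L_k(u/\sqrt k)\to u(u+\varphi(u)/\Phi(u))$. By monotonicity in $t$ and $k$, for fixed $c$ and $d\to\infty$ of either parity,

$$\sqrt d\;t^*(c,d)\to u_c,\qquad\text{where}\quad(c-1)\,u_c\left(u_c+\frac{\varphi(u_c)}{\Phi(u_c)}\right)=1.$$

At fixed strength, in contrast, $\Lambda_k(t)\ge(k-1)t^2$ grows linearly in $k$.

### 4.3 Sum-Product Decoding

Let the $x_i$ be independent equiprobable information bits on a $(c,d)$-regular graph with $c\geq2$. Suppose that the received symbols $y_\mu$ are drawn independently from positive channels $W_\mu(y_\mu|x_\mu)$. Call a channel *$\theta$-bounded* if flipping one input changes each output probability by a factor of at most $\theta$.

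**Corollary 3:** For even $d$, sum-product decoding converges globally for all $\theta$-bounded channels and all received words if and only if $(c-1)L_{d-1}(t)\le1$.

(proof) The factors of the a posteriori probability satisfy Eq. (3), so sufficiency follows from Corollaries 1 and 2.

Conversely, the binary-output channel with $W(1|x_\mu)=C\psi_{d/2}(x_\mu)$ is $\theta$-bounded for small $C>0$. For the all-one received word, a common log-ratio $y$ is updated to $G_{d/2}((c-1)y)$. This bounded map fixes 0, with slope $(c-1)L_{d-1}(t)$. It has further fixed points if that slope exceeds 1. ∎

For instance, suppose that each transmitted bit is an arbitrary Boolean function of $x_\mu$ and is sent over a binary symmetric channel with crossover probability $p<1/2$. Then we may take $t=1-2p$. On a $(3,6)$-regular graph, decoding converges globally whenever $p\ge0.39$, while Theorem 1 guarantees this for all such codes only when $p>0.45$. We do not claim sharpness within this narrower class of channels.

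## 5. Conclusion

For positive factors and parallel updates, we have determined the exact range of Mooij's strength that guarantees global convergence on any regular factor graph. The worst factors are $\theta^{|\sum_jx_j-s|}$, whatever the alphabets. The threshold solves one explicit equation when the factor degree is even, and is given by a maximization in two variables when it is odd. For irregular graphs, Theorem 3 is only shown to be sufficient, and an exact characterization remains open.

## References

[1] A. Barvinok, "On the zeros of partition functions with multi-spin interactions," arXiv:2406.04179, 2024.

[2] A. Barvinok, "On the dependence of the zero-free region of a partition function on the external field," arXiv:2608.03687, 2026.

[3] P. Diaconis and S. Zabell, "Closed form summation for classical distributions: Variations on a theme of de Moivre," Statist. Sci., vol.6, pp.284–302, 1991.

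[4] J. Dong, D. Durfee, and R. Rogers, "Optimal differential privacy composition for exponential mechanisms," Proc. ICML, 2020.

[5] M. Edelstein, "On fixed and periodic points under contractive mappings," J. London Math. Soc., vol.37, pp.74–79, 1962.

[6] B. Efron, "Increasing properties of Pólya frequency functions," Ann. Math. Statist., vol.36, pp.272–279, 1965.

[7] T. Heskes, "On the uniqueness of loopy belief propagation fixed points," Neural Comput., vol.16, pp.2379–2413, 2004.

[8] A.T. Ihler, J.W. Fisher III, and A.S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," J. Mach. Learn. Res., vol.6, pp.905–936, 2005.

[9] J.M. Mooij and H.J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," IEEE Trans. Inf. Theory, vol.53, no.12, pp.4422–4437, 2007.

[10] T. Shibuya, "Characterization of factor graph by Mooij's sufficient condition for convergence of the sum-product algorithm," IEICE Trans. Fundamentals, vol.E93-A, no.11, 2010.

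[11] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[12] W. Whitt, "Uniform conditional variability ordering of probability distributions," J. Appl. Probab., vol.22, pp.619–633, 1985.
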